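# A Dichotomy for the Mind Change Cost of Monotonicity Demands

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study how many mind changes it costs to learn an indexed family from positive data under one of the three monotonicity demands or one of their duals. Combined with exact, class preserving and class comprising hypothesis spaces, these demands give eighteen learning models. Lange and Zeugmann (1995) showed that dropping the demand may yield an arbitrarily large finite speed-up in nine models and yields none in four. They left five models unresolved.

We settle all eighteen models, for all constructive ordinal bounds. In five of them the demand never costs a single mind change. In the other thirteen, dropping it may reduce an arbitrarily large constructive ordinal bound to one or two mind changes, and we determine the optimal constant in each case.

In particular, the speed-up occurs in exact and class preserving weak-monotonic and dual weak-monotonic learning, whereas class comprising dual weak-monotonicity is free of cost. Moreover, there is a weak-monotonically learnable family that can be learned with one mind change, although none of its weak-monotonic learners has any ordinal mind change bound.

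## 1. Introduction

A learner that sees only examples of an unknown language must be prepared to revise its conjectures. In the model of Gold [8], an *inductive inference machine* (IIM) reads a listing of the language and succeeds if its hypotheses stabilize on a correct one. Following Angluin [2], we take the possible targets to form an *indexed family*, that is, a uniformly decidable sequence of languages.

The number of revisions, or *mind changes*, is a classical measure of efficiency (cf. Barzdin and Freivalds [3]). Freivalds and Smith [6] extended it by letting the learner count down from a constructive ordinal, and Ambainis, Jain and Sharma [1] studied such bounds for language learning. Jain and Kinber [9] measured mind changes as a function of the index of the target.

One may also restrict the direction of the revisions. Strong-monotonic, monotonic and weak-monotonic learners have to proceed by generalization (cf. Jantke [10], Wiehagen [18]). Their duals have to proceed by specialization (cf. Kapur [11]). The learning power of these models is analyzed by Lange, Zeugmann and Kapur [16]. For recursively enumerable languages, Kinber [12] showed that a constant number of mind changes can replace an unbounded one when a demand is weakened (cf. also Kinber and Stephan [13]).

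The work closest to ours is that of Lange and Zeugmann [15], who studied this trade-off for indexed families. For weak-monotonic learning they constructed, for each $n\ge2$, a family that needs $n+1$ mind changes under the demand and two without it. Their weak-monotonic learner conjectures languages outside the family. With such conjectures allowed, they also showed that dual weak-monotonicity at most doubles the number of mind changes. They asked three questions which, to our knowledge, have remained open.

1. Is there an arbitrarily large speed-up for weak-monotonic and dual weak-monotonic learners that conjecture only members of the family?
2. Can every learner with one mind change be made weak-monotonic at no cost?
3. Is the factor two for dual weak-monotonicity necessary?

We answer the first question positively (Theorems 3.4 and 3.7). The answer to the second is negative, and no ordinal bounds the cost (Theorem 3.5). The answer to the third is that there is no cost at all (Theorem 3.8). We also extend the other speed-up theorems of [15] from finite bounds to all constructive ordinals. Together these results give a complete classification (Theorem 3.9).

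## 2. Preliminaries

We identify strings with natural numbers and write $\subset$ for proper inclusion. Let $\varphi_0,\varphi_1,\dots$ be an acceptable programming system, and let $\langle\cdot,\cdot,\cdot\rangle$ be a recursive bijection from $\mathbb N^3$ onto $\mathbb N$ that increases in each argument.

For a finite sequence $\sigma$, let $\sigma^+$ be its range. We say that $\sigma$ is *over* $L$ if $\sigma^+\subseteq L$, and write $\sigma\sqsubseteq\tau$ if $\tau$ extends $\sigma$. A *text* for $L$ is an infinite sequence $t$ with range $L$. Its initial segment of length $n+1$ is $t_n$.

An *indexed family* $\mathcal L=(L_j)_{j\in\mathbb N}$ is a sequence of non-empty languages with uniformly decidable membership. We write $L\in\mathcal L$ if $L$ occurs in it. A *hypothesis space* for $\mathcal L$ is an indexed family $\mathcal H=(H_j)_{j\in\mathbb N}$ containing every member of $\mathcal L$.

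An IIM $M$ is a total recursive map from non-empty finite sequences to $\mathbb N\cup\{?\}$. The value $?$ occurs only before the first hypothesis. We call the language $H_{M(\sigma)}$ the *guess* of $M$ on $\sigma$. A *mind change* occurs when $?\ne M(t_n)\ne M(t_{n+1})$.

**DEFINITION 2.1** (cf. [8, 15]). *An IIM $M$ learns $\mathcal L$ with respect to $\mathcal H$ if, on every text for every $L\in\mathcal L$, its hypotheses converge to some $j$ with $H_j=L$. Learning is* exact *if $\mathcal H=\mathcal L$,* class preserving *if $\mathcal H$ and $\mathcal L$ have the same members, and* class comprising *if $\mathcal H$ is unrestricted.*

The corresponding collections of indexed families are $ELIM$, $LIM$ and $CLIM$. We use the prefixes $\lambda\in\{E,\varepsilon,C\}$, with $\varepsilon$ empty, in the same way for all learning types.

**DEFINITION 2.2** (cf. [10, 11, 18]). *Let $M$ learn $\mathcal L$. Then $M$ obeys a demand below if its condition holds for every text $t$ for every $L\in\mathcal L$, whenever $A$ and $A'$ are the guesses on $t_n$ and $t_{n'}$ with $n'=n+1$.*

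| Demand | Condition | Dual demand | Condition |
|---|---|---|---|
| $SMON$ (strong-monotonic) | $A\subseteq A'$ | $SMON^d$ | $A'\subseteq A$ |
| $MON$ (monotonic) | $A\cap L\subseteq A'$ | $MON^d$ | $A'\setminus L\subseteq A$ |
| $WMON$ (weak-monotonic) | $t_{n'}^+\subseteq A\Rightarrow A\subseteq A'$ | $WMON^d$ | $t_{n'}^+\subseteq A\Rightarrow A'\subseteq A$ |

Except for $WMON^d$, each condition extends to all $n'>n$ by induction. Our results also hold if $WMON^d$ is required for all $n'>n$.

An IIM is *conservative* if it changes its mind only when the data are not contained in its guess (cf. [2]). A conservative learner obeys $WMON$ and $WMON^d$ for all $n'>n$.

Let $\mathcal O$ be Kleene's system of ordinal notations (cf. Rogers [17]). We write $<$ for its well-founded order and $a+1$ for the successor notation of $a$. Natural numbers are identified with their notations. For $a\in\mathcal O$, the set $\{b\mid b\le a\}$ is recursively enumerable, and $<$ is a recursively enumerable linear order on it. Hence two elements of this set can be compared effectively.

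**DEFINITION 2.3** (cf. [1, 6]). *Let $a\in\mathcal O$. A total recursive map $F$ from finite sequences to $\{b\mid b\le a\}$ is an* $a$-counter *for $M$ on $L$ if, along every text for $L$, it never increases and it decreases at each mind change of $M$. It is an $a$-counter on $\mathcal L$ if it is one on every $L\in\mathcal L$.*

A subscript $a$ on a learning type requires the learner to have an $a$-counter on the family. For finite $a$ this means at most $a$ mind changes. For infinite $a$, all statements refer to the given notation. If $F$ is a counter for $M$ on $L$, then

$$\sigma\sqsubseteq\tau,\quad \tau^+\subseteq L,\quad ?\ne M(\sigma)\ne M(\tau)\quad\Longrightarrow\quad F(\tau)<F(\sigma). \tag{1}$$

We need the following known results.

**PROPOSITION 2.1** (cf. [15, Proposition 2.3, Theorems 3.7 and 3.11]).

1. $ESMON^d=SMON^d=ELIM_0$.
2. $\lambda LIM_1=\lambda MON_1=\lambda MON^d_1$ *for all $\lambda\in\{E,\varepsilon,C\}$.*

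**PROPOSITION 2.2** (Ambainis, Jain and Sharma [1]). *If $M$ learns $\mathcal L$ and makes finitely many mind changes on every infinite sequence, then $M$ has a $b$-counter on $\mathcal L$ for some $b\in\mathcal O$.*

## 3. Results

All our separations use one construction, which we describe first. It takes two ideas from [12, 15]: a separate subfamily is devoted to each competing IIM, and the time at which a computation halts is coded into strings.

Fix $a\in\mathcal O$, and put $V_g=\{w\mid\varphi_g(w)=1\}$. The indices of any hypothesis space can be translated, recursively and injectively, into programs for characteristic functions (cf. [15, Lemma 3.4]). This changes neither guesses nor mind changes. In lower bound proofs we therefore assume that each hypothesis $g$ is a program for the characteristic function of the guess $V_g$.

For every $e$ we reserve a *block* of distinct strings $r,x_s,y_s,c_s,d_{s,q}$, where $s,q\ge1$. Different blocks are disjoint. The block, the letter and the subscripts can be decoded from each string. We call $s$ the *stamp* of the string and give $r$ the stamp $0$.

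For block $e=\langle k,f,p\rangle$ we run the following procedure in steps $s=1,2,\dots$. It treats $\varphi_k$ as an IIM and $\varphi_f$ as its counter, and it ignores $p$. All searches are exhaustive dovetailings, and at most one search succeeds in any step.

**Procedure $\mathcal P$.** Set $\tau_0=r$, $B_0=\{r\}$ and $u_0=a+1$. Enter Stage 0.

**Stage $m$:**

(A) Search for a sequence $\sigma=\tau_m r^\ell$, $\ell\ge0$, such that $\varphi_k(\sigma)$ is a hypothesis $g$ with $B_m\subseteq V_g$, and $\varphi_f(\sigma)<u_m$.

If the search succeeds in step $s$, call Stage $m$ *completed*, and set
$$s_m=s,\qquad\sigma_m=\sigma,\qquad g_m=g,\qquad u_{m+1}=\varphi_f(\sigma),$$
$$\tau_{m+1}=\sigma x_sy_s,\qquad B_{m+1}=B_m\cup\{x_s,y_s\}.$$
Then enter Stage $m+1$.

Note that $\tau_m^+=\sigma_m^+=B_m$. Since $u_0>u_1>\cdots$, only finitely many stages are entered. Let $B_*$ be the union of all sets $B_j$ that get defined.

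In each proof we attach languages to the start of the procedure and to certain of its events. Membership of a string with stamp $s$ is always determined once the language has appeared and step $s$ is over. Listing the languages of all blocks as they appear therefore gives an indexed family $\mathcal L$, in which the index of a language can be computed from its name. If every block has a language named $Z$, we put the one of block $e$ at index $2e$ and list the others at the odd indices.

Each of our families has a member $P_j$ for every stage $j$ that is entered, with the following two properties:

- If Stage $j$ is completed, then $B_j\cup\{c_{s_j}\}\subseteq P_j$.
- If Search (A) of Stage $j$ runs forever, then $P_j=B_j$.

Call an IIM $M=\varphi_k$ that learns $\mathcal L$ *trapped* if, in every block $\langle k,f,p\rangle$,

(T1) Search (A) of some Stage $m$ runs forever, and

(T2) if $m\ge1$ and $u_m\ne0$, then $V_{g_{m-1}}\ne B_m$.

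The next lemma applies to $\mathcal P$ and to the variants $\mathcal P'$ and $\mathcal P''$ below.

**LEMMA 3.1.** *Let $M=\varphi_k$ be trapped, let $F=\varphi_f$, and let $m$ be given by (T1) for a block $\langle k,f,p\rangle$.*

1. *If $F$ is an $a$-counter for $M$ on $B_m$, then $m\ge1$ and $F(\sigma_{m-1})=0$.*
2. *$F$ is not an $a$-counter for $M$ on $\mathcal L$.*

PROOF. The sequence $\tau_mrr\cdots$ is a text for $B_m=P_m$. Hence some $\sigma=\tau_mr^\ell$ satisfies $V_{M(\sigma)}=B_m$. Since Search (A) never succeeds, $F(\sigma)<u_m$ is false.

Let $F$ be an $a$-counter on $B_m$. Then $F(\sigma)\le a<u_0$, so $m\ge1$. Now $\sigma_{m-1}\sqsubseteq\sigma$ and $u_m=F(\sigma_{m-1})$, so (1) gives $M(\sigma)=g_{m-1}$. By (T2), $u_m=0$. This proves the first assertion.

If $F$ were an $a$-counter on all of $\mathcal L$, then $M$ could not change its mind after $\sigma_{m-1}$ on a text for any member of $\mathcal L$. But $\sigma_{m-1}$ extends to texts for the distinct members $P_{m-1}$ and $P_m$, a contradiction. □

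The IIMs that we define for these families follow a common convention. On input $t_n$, such an IIM puts $S=t_n^+$ and reads off the block from the first string. It simulates the procedure for $T$ steps, where $T$ is the maximum of $n$ and the stamps in $S$. Its instructions refer only to the events and languages that appear in this simulation. If no instruction applies, it keeps its output and its counter. Counters start at $a+1$.

### 3.1. Strong-Monotonic and Dual Strong-Monotonic Inference

Our first theorem extends Theorems 3.5 and 3.10 of [15] to all constructive ordinals, with one family serving for both.

**THEOREM 3.1.** *For every $a\in\mathcal O$ there is an indexed family*
$$\mathcal L\in(EMON_1\cap EMON^d_1\cap CSMON_{a+1}\cap CSMON^d_{a+1})\setminus(CSMON_a\cup CSMON^d_a).$$

PROOF. Run $\mathcal P$. The languages of a block are $Z=B_*$ and the $P_j$. Here $P_j=B_j\cup\{c_{s_j}\}$ if Stage $j$ is completed, and $P_j=B_j$ otherwise. Thus $Z=P_m$ for the last stage $m$.

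*Claim 1.* $\mathcal L\in EMON_1\cap EMON_1^d$.

Output $Z$ until some $c_{s_j}$ appears, and $P_j$ from then on. This learns $\mathcal L$ exactly with at most one mind change, and Proposition 2.1 applies.

*Claim 2.* $\mathcal L\in CSMON_{a+1}\cap CSMON^d_{a+1}$.

Add to the hypothesis space the sets $B_j$ and
$$U_j=Z\cup\{c_{s_i}\mid i\ge j,\text{ Stage $i$ is completed}\}.$$

**IIM $N$:** "If $c_{s_j}\in S$, output $P_j$ with counter $0$. Otherwise output $B_j$ with counter $u_j$, for the largest $j$ such that $B_j\subseteq S$."

On a text for $P_i$, the machine outputs sets $B_j$ with increasing $j\le i$. If Stage $i$ is not completed, it ends with $B_i=P_i$. Otherwise it ends with $P_i$, and the counter decreases at the last change because $u_j>u_{i+1}\ge0$. The guesses form an ascending chain.

If $N$ outputs $U_j$ in place of $B_j$, the guesses form a descending chain that again ends with $P_i$.

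*Claim 3.* Every learner of $\mathcal L$ obeying $SMON$ or $SMON^d$ is trapped.

(T1) always holds for $\mathcal P$. Let $m\ge1$. Since $\sigma_{m-1}$ extends to a text for $P_{m-1}$, either demand makes $V_{g_{m-1}}$ comparable with $P_{m-1}$ under inclusion. The set $B_m$ is incomparable with $P_{m-1}$, so (T2) holds.

Lemma 3.1 completes the proof. □

If all guesses must belong to the family, there is no speed-up. For finite bounds this is [15, Theorem 3.1]. For infinite bounds we must also compute a counter.

**THEOREM 3.2.** *Let $\lambda\in\{E,\varepsilon\}$, $X\in\{SMON,SMON^d\}$ and $a\in\mathcal O$. Then $\lambda X\cap CLIM_a=\lambda X_a$.*

PROOF. Only the inclusion from left to right needs proof. For $SMON^d$ it follows from Proposition 2.1. So let $N$ witness $\mathcal L\in\lambda SMON$, and let $M$ learn $\mathcal L$ with an $a$-counter $F$.

The IIM $N'$ keeps its present guess as long as that guess contains the data. Otherwise, or if it has no guess yet, it adopts $N(t_n)$, provided this guess contains $t_n^+$.

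Whenever a guess is adopted, the input so far extends to a text for that guess, which is a member of $\mathcal L$. Hence, on every input, the adopted guesses form a chain $A_0\subset A_1\subset\cdots$. On a text for $L\in\mathcal L$ they are subsets of $L$, and every proper subset is eventually refuted. Thus $N'$ learns $\mathcal L$ strong-monotonically.

Let $\rho_0$ consist of the least string of $A_0$. When $A_i$, $i\ge1$, is adopted, search for sequences $\rho_{i-1}\sqsubseteq\rho\sqsubseteq\rho_i$ over $A_i$ with $?\ne M(\rho)\ne M(\rho_i)$. The search terminates because $M$ learns both $A_{i-1}$ and $A_i$. Give the guess $A_i$ the counter value $F(\rho_i)$. By (1), $F(\rho_i)<F(\rho)\le F(\rho_{i-1})$. □

### 3.2. Monotonic and Dual Monotonic Inference

The next theorem extends Theorems 3.9 and 3.12 of [15].

**THEOREM 3.3.** *For every $a\in\mathcal O$ there is an indexed family*
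$$\mathcal L\in(EWMON_2\cap EWMON^d_2\cap EMON_{a+1}\cap EMON^d_{a+1})\setminus(CMON_a\cup CMON^d_a).$$

PROOF. Run $\mathcal P$. A block contains $Z=B_*$ and the $P_j$. Now $P_j=B_j\cup\{c_s\mid s\ge s_j\}$ if Stage $j$ is completed, and $P_j=B_j$ otherwise. For each completed stage $j$ and each $q\ge s_j$, the block also contains
$$R_{j,q}=B_j\cup\{x_{s_j},d_{s_j,q}\}\cup\{c_s\mid s_j\le s\le q\}.$$
Every target $L$ equals some $P_i$ or $R_{i,q}$. In either case, $B_j\subseteq L$ if and only if $j\le i$.

*Claim 1.* $\mathcal L\in EWMON_2\cap EWMON_2^d$.

**IIM $N_1$:** "If $d_{s_j,q}\in S$, output $R_{j,q}$. Otherwise, if $B_j\cup\{c_{s_j}\}\subseteq S$ for a completed stage $j$, output $P_j$. Otherwise output $Z$."

In the second case $j=i$, since $B_j\subseteq L$ gives $j\le i$ and $c_{s_j}\in L$ gives $j\ge i$. So the guesses form a subsequence of $Z,P_i,R_{i,q}$ that ends with $L$. Each change is caused by a $c$-string or $d$-string outside the previous guess. Hence $N_1$ is conservative.

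*Claim 2.* $\mathcal L\in EMON_{a+1}\cap EMON^d_{a+1}$.

**IIM $N_2$:** "If $d_{s_j,q}\in S$, output $R_{j,q}$ with counter $0$. Otherwise output $P_j$ with counter $u_j$, for the largest $j$ such that $B_j\subseteq S$."

This IIM learns $L$. Its counter decreases at each change, because $L=R_{i,q}$ implies $u_j>u_{i+1}\ge0$ for all $j\le i$.

A change to $L$ itself obeys both demands. Any other change leads from $P_j$ to $P_{j'}$ with $j<j'\le i$. We have $B_j\subseteq B_{j'}\subseteq L$. Moreover, every $c$-string of $L$ lies in $P_{j'}$, and every $c$-string of $P_{j'}$ lies in $P_j$. Hence $P_j\cap L\subseteq P_{j'}$ and $P_{j'}\setminus L\subseteq P_j$.

*Claim 3.* Every learner $M$ of $\mathcal L$ obeying $MON$ or $MON^d$ is trapped.

Again (T1) holds. Suppose $V_{g_j}=B_{j+1}$ for a completed stage $j$. Choose $\rho\sqsupseteq\sigma_j$ over $P_j$ with $V_{M(\rho)}=P_j$. Then choose $q\ge s_j$ with $\rho^+\subseteq R_{j,q}$.

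On a text for $R_{j,q}$ extending $\rho$, the machine guesses $B_{j+1}$ and later $P_j$. It thereby drops $x_{s_j}\in R_{j,q}$, which violates $MON$. It also adds $c_{q+1}\notin R_{j,q}$, which violates $MON^d$. So (T2) holds, and Lemma 3.1 completes the proof. □

### 3.3. Weak-Monotonic Learning

We turn to the first question of the Introduction. Theorem 3.14 of [15] states that $(ELIM_2\cap CWMON_{n+1})\setminus CWMON_n\ne\emptyset$ for finite $n\ge2$. Its proof punishes an IIM that generalizes too early by adding a proper subset of its guess to the family.

For exact learning, the added language must not also defeat the learner that guesses $P_0,P_1,\dots$ in turn. This is why each stage adds two strings. The punishing language keeps exactly one of them. It is therefore not a subset of any $P_j$ whose core $B_j$ it contains.

**THEOREM 3.4.** *For every $a\in\mathcal O$ there is an indexed family of finite languages*
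$$\mathcal L\in(ELIM_2\cap EWMON_{a+1})\setminus CWMON_a.$$
*The bound $a+1$ is attained by a conservative exact learner.*

PROOF. Procedure $\mathcal P'$ is $\mathcal P$ with a second search, which runs in parallel with (A) during Stage $m$.

(B) Search for $i<m$ such that $u_{i+1}\ne0$ and $B_{i+1}\subseteq V_{g_i}$.

If (B) succeeds first, Stage $m$ is *aborted* and no further stage is entered. For the number $i$ found, put $x=x_{s_i}$, $y=y_{s_i}$ and $D_0=B_i\cup\{x\}$. Then perform one last search.

(C) Search for $\ell$ such that $\varphi_k(\sigma_ixr^\ell)$ is a hypothesis $g$ with $\varphi_g(y)=0$.

A block has the following languages.

- For each stage $j$ entered, $P_j=B_j\cup\{c_s\}$ if Stage $j$ is completed or aborted in step $s$. If neither ever happens, $P_j=B_j$.
- $Z=B_*\cup\{c_s\}$ if (B) succeeds in step $s$. If it never succeeds, $Z=B_*$.
- If (B) succeeds, a language $D$ appears. We set $D=D_0\cup\{c_s\}$ if (C) succeeds in step $s$, and $D=D_0$ if (C) never succeeds.

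Let $m$ be the last stage entered. Then $Z=P_m$, and no other member of $\mathcal L$ contains $B_m$. Each member contains at most one $c$-string. Each $c$-string that is used belongs to exactly one of $P_0,\dots,P_m,D$, which we call its *owner*. Thus every target $L$ falls under one of three cases.

*Case 1.* $L$ owns a $c$-string.

*Case 2.* (B) never succeeds, and $L=Z=P_m=B_m$.

*Case 3.* (B) succeeds, and $L=D=D_0$.

*Claim 1.* $\mathcal L\in ELIM_2$.

**IIM $N_1$:** "If $S$ contains a $c$-string, output its owner. Otherwise output $D$ if (B) has succeeded, and $Z$ if it has not."

The hypotheses form a subsequence of $Z$, $D$, owner. The last one is correct in each of the three cases.

*Claim 2.* A conservative IIM learns $\mathcal L$ exactly with an $(a+1)$-counter.

**IIM $N_2$:** "If the present guess contains $S$, keep it. Otherwise execute the first applicable instruction.

(I) If $S$ contains a $c$-string, output its owner with counter $0$.

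(II) If (B) has succeeded and $S=D_0$, output $D$ with counter $u_{i+1}$.

(III) If (B) has not succeeded and $S=B_j$, output $P_j$ with counter $u_j$."

This IIM is conservative, so it never abandons a correct guess. We check that it reaches one.

In Case 1, once the $c$-string has appeared, the only guess containing $S$ is its owner, and (I) supplies it. In Case 2, eventually $S=B_m$. The only guess containing $S$ is then $P_m$, and (III) supplies it. In Case 3, every $P_j$ that is output satisfies $B_j\subseteq D_0$. Hence $j\le i$ and $x\notin P_j$. Eventually $S=D_0$ and the simulation shows the success of (B), so (II) supplies $D$.

It remains to check the counter. Both $S$ and the length of the simulation are non-decreasing. So $N_2$ first outputs languages $P_j$ with increasing $j$ by (III). It then uses (II) at most once, and finally (I) at most once. The counter decreases along the outputs of (III). It also decreases from $P_j$ to an output of (II), because $B_j\subseteq D_0$ implies $j\le i$.

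We must show that the counter is not yet $0$ when (I) is used. After (II) it equals $u_{i+1}$, which is nonzero by the condition in (B). Suppose (III) outputs $P_j$ with $u_j=0$. Then Stage $j$ cannot be completed, so $j=m$. Since $B_m\subseteq L$, we have $L=P_m$, and (I) is never used. This proves Claim 2.

*Claim 3.* Every weak-monotonic learner $M=\varphi_k$ of $\mathcal L$ is trapped.

Suppose (B) succeeds in a block $\langle k,f,p\rangle$. Then there is a sequence $\rho=\sigma_ixr^\ell$ with
$$\rho^+=D_0\subseteq V_{g_i},\qquad y\in V_{g_i},\qquad y\notin V_{M(\rho)}. \tag{2}$$
The first two statements follow from $B_{i+1}\subseteq V_{g_i}$. If (C) succeeds, it provides an $\ell$ satisfying the third. If it does not, then $\sigma_ixrr\cdots$ is a text for $D$. As $M$ learns $D$ and $y\notin D$, a suitable $\ell$ exists again.

The sequence $\rho$ extends to a text for $D$, and all its data lie in $V_{g_i}$. Weak-monotonicity gives $V_{g_i}\subseteq V_{M(\rho)}$, contradicting (2).

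Hence (B) never succeeds, and (T1) follows. If (T2) failed, then $i=m-1$ would be a witness for (B) in Stage $m$. This proves Claim 3, and Lemma 3.1 gives $\mathcal L\notin CWMON_a$. □

Claim 3 does not use the totality of the programs output by $M$. The lower bound therefore holds even for uniformly recursively enumerable hypothesis spaces.

If the fast learner may guess languages outside the family, one mind change suffices, and the gap may exceed every ordinal. Here we do use that guesses are decidable. The procedure inspects a guess before it commits the family to any language containing the two new strings.

**THEOREM 3.5.**

1. *For every $a\in\mathcal O$ there is an indexed family $\mathcal L\in(CLIM_1\cap EWMON_{a+1})\setminus CWMON_a$.*
2. *There is an indexed family $\mathcal L\in(CLIM_1\cap EWMON)\setminus\bigcup_{b\in\mathcal O}CWMON_b$.*

PROOF. Procedure $\mathcal P''$ is $\mathcal P$ with the following test, inserted after Stage $m$ is completed and before Stage $m+1$ is entered.

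"Compute $\varphi_{g_m}(x_{s_m})$ and $\varphi_{g_m}(y_{s_m})$. If both values are $1$, add $D=B_m\cup\{x_{s_m}\}$ to the family and stop. If both are defined and at least one differs from $1$, enter Stage $m+1$."

If one of the computations diverges, nothing more happens in the block. For Assertion 2 we use the same procedure, but delete the values $u_j$ and the condition on $\varphi_f$ in (A). It may then enter infinitely many stages.

In both versions, a block contains the $P_j$ for the stages entered, and $D$ if it is added. Here $P_j=B_j\cup\{c_{s_j}\}$ if Stage $j$ is completed, and $P_j=B_j$ otherwise. No language $Z$ is listed.

*Claim 1.* $\mathcal L\in CLIM_1$.

Add the uniformly decidable sets $B_*$ of all blocks to the hypothesis space.

**IIM $N_1$:** "If $c_{s_j}\in S$, output $P_j$. If $D$ has been added and $S=D$, output $D$. Otherwise output $B_*$."

Only $P_j$ contains $c_{s_j}$. If $D$ is added after Stage $m$, it is the only member containing $x_{s_m}$. So a hypothesis produced by either of the first two instructions is correct and is never changed. If neither instruction ever applies, the target is $P_m=B_m$ for a stage $m$ that is never completed. In that case $B_*=B_m$.

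*Claim 2.* A conservative IIM learns $\mathcal L$ exactly. In the first version it has an $(a+1)$-counter.

Call $B_j$ the *core* of $P_j$, and let $D$ be its own core. The cores form a strictly increasing chain $B_0\subset B_1\subset\cdots$, with $D$ on top if it is present.

**IIM $N_2$:** "If a language $A$ of the block satisfies $\mathrm{core}(A)\subseteq S\subseteq A$, output $A$."

At most one language qualifies, since its core must be $S$ with the $c$-strings removed. The target eventually qualifies, and a guess keeps qualifying as long as it contains $S$. Thus $N_2$ learns $\mathcal L$ conservatively.

At each mind change the core grows. In the first version we may therefore give $P_j$ the counter value $u_j$, and give $D$ the value $u_{m+1}$ if it was added after Stage $m$.

*Claim 3.* The two lower bounds hold.

Let $M=\varphi_k$ learn $\mathcal L$ weak-monotonically, and consider a block $\langle k,f,p\rangle$. All tests terminate.

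Suppose $D$ is added after Stage $m$. Then $\sigma_m^+\subseteq D\subset V_{g_m}$. On a text for $D$ extending $\sigma_m$, all later guesses contain $V_{g_m}$, so $M$ fails to learn $D$. Hence $D$ is never added, and
$$B_{j+1}\not\subseteq V_{g_j}\quad\text{for every completed stage }j. \tag{3}$$

In the first version this yields (T1) and (T2), and Lemma 3.1 applies.

In the second version, Search (A) cannot run forever in any Stage $m$, since $M$ would then fail to learn $P_m=B_m$. So all stages are entered and completed. By (3) and $B_{j+1}\subseteq V_{g_{j+1}}$, we have $g_j\ne g_{j+1}$ for all $j$. Moreover, $\sigma_j\sqsubseteq\sigma_{j+1}$ and $\sigma_{j+1}^+\subseteq P_{j+1}$. By (1), any counter $F$ for $M$ on $\mathcal L$ would satisfy $F(\sigma_0)>F(\sigma_1)>\cdots$, which is impossible. □

This answers the second question, raised in Section 3.5 of [15].

**COROLLARY 3.6.** $CWMON_1\subset CLIM_1$.

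### 3.4. Dual Weak-Monotonic Learning

For dual weak-monotonicity the outcome depends on the hypothesis space. The family of Theorem 3.4 settles the exact and the class preserving case. Search (C) was included for this purpose.

**THEOREM 3.7.** *For every $a\in\mathcal O$ there is an indexed family*
$$\mathcal L\in(ELIM_2\cap EWMON^d_{a+1})\setminus WMON^d_a.$$

PROOF. Take the family of Theorem 3.4. Claims 1 and 2 of that proof give the upper bounds.

Let $M=\varphi_k$ be a class preserving dual weak-monotonic learner of $\mathcal L$. As before, it suffices to show that (B) succeeds in no block $\langle k,f,p\rangle$, for then $M$ is trapped.

Suppose (B) succeeds. The derivation of (2) used only that $M$ learns $\mathcal L$, so we again obtain a sequence $\rho$ satisfying (2). Since $\varphi_{M(\rho)}$ is a characteristic function, $\varphi_{M(\rho)}(y)=0$. Thus (C) succeeds, and every language of the block owns a $c$-string. The guess $V_{g_i}$ belongs to $\mathcal L$ and contains $r$, so it is a language of this block. Consequently, no member of $\mathcal L$ is a proper subset of $V_{g_i}$.

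Now follow $M$ from $\sigma_i$ to $\rho$, along a text for $D$. All data lie in $V_{g_i}$. Whenever the present guess is $V_{g_i}$, the next one is a member of $\mathcal L$ contained in $V_{g_i}$, and hence equals it. By induction $V_{M(\rho)}=V_{g_i}$, contradicting (2). □

In the class comprising case, $CLIM=CWMON^d$ is known from [16], and $CLIM_n\subseteq CWMON^d_{2n}$ is Theorem 3.15 of [15]. We remove the factor two.

The proof uses the search for locking sequences (cf. Blum and Blum [4], Fulk [7]). It also uses *poisoning*, that is, altering a guess once a mind change is found on data taken from it (cf. Case and Kötzing [5], Kötzing and Palenta [14]). We poison in such a way that the guess becomes cofinite, with a computable complement. The learner can then decide whether a proposed guess is a specialization of the earlier ones, and it never needs an intermediate hypothesis.

**THEOREM 3.8.** *$CLIM_a=CWMON^d_a$ for every $a\in\mathcal O$.*

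PROOF. Let $M$ learn $\mathcal L$ with respect to $\mathcal H$ and with an $a$-counter $F$. For $\sigma$ with $M(\sigma)\ne\,?$, write $H_\sigma=H_{M(\sigma)}$.

Call $\sigma$ *unstable by $z$* if there is a sequence $\tau\sqsupseteq\sigma$ of length at most $z$ over $H_\sigma\cap\{0,\dots,z\}$ with $M(\tau)\ne M(\sigma)$. This property is decidable and persists as $z$ grows. Call $\sigma$ *stable* if it holds for no $z$. For each finite set $Q$ put
$$G_{\sigma,Q}=H_\sigma\cup\{z\notin Q\mid\sigma\text{ is unstable by }z\}.$$
These sets are non-empty and uniformly decidable. They form the new hypothesis space.

If $\sigma$ is stable, then $G_{\sigma,Q}=H_\sigma$. If it is not, we can find the least $z_0$ by which it is unstable. The complement of $G_{\sigma,Q}$ is then contained in $Q\cup\{0,\dots,z_0\}$, so it can be computed as an explicit finite set.

The new IIM maintains a sequence over the data, called its *anchor*. It waits until $M(t_n)\ne\,?$ and takes the first such $t_n$ as its first anchor. From then on it works as follows.

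**IIM $N$:** "On input $t_n$, with present anchor $\sigma$, execute (I) and (II).

(I) If some $\tau\sqsupseteq\sigma$ over $t_n^+$ of length at most $n$ satisfies $M(\tau)\ne M(\sigma)$, replace $\sigma$ by the first such $\tau$.

(II) If a hypothesis has already been issued for $\sigma$, keep it. Otherwise let $Q$ be the union of the complements of all earlier guesses of $N$ that contain $t_n^+$. If $Q\cap H_\sigma=\emptyset$, issue $G_{\sigma,Q}$ with counter $F(\sigma)$. If not, keep the previous output and counter."

Before the first hypothesis the counter is $a$.

*Claim 1.* $N$ is total recursive.

Let $G_{\rho,Q'}$ be an earlier guess used to form $Q$. Its anchor $\rho$ has been replaced by some $\rho'\sqsupseteq\rho$ with
$$M(\rho')\ne M(\rho)\qquad\text{and}\qquad(\rho')^+\subseteq t_n^+\subseteq G_{\rho,Q'}.$$
If $\rho$ were stable, then $G_{\rho,Q'}=H_\rho$, and $\rho'$ would witness its instability. So $\rho$ is not stable, and the complement of $G_{\rho,Q'}$ can be computed. Hence $Q$ is an explicitly given finite set, and the test in (II) is decidable.

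*Claim 2.* $N$ satisfies the condition for $WMON^d$, even for all $n'>n$.

When $G_{\sigma,Q}$ is issued, it is disjoint from $Q$. It is therefore contained in every earlier guess that contains the data at that moment. An earlier guess that contains the data at a later moment is among these guesses.

*Claim 3.* $N$ learns $\mathcal L$ with an $a$-counter.

Let $t$ be a text for $L\in\mathcal L$. All anchors are over $L$, so by (1) the value of $F$ decreases whenever the anchor is replaced. At most one hypothesis is issued per anchor. Hence the counter of $N$ is valid, and there is a last anchor $\sigma$.

No extension of $\sigma$ over $L$ changes the mind of $M$, since (I) would eventually find one. As $M$ learns $L$, it follows that $H_\sigma=L$, and then that $\sigma$ is stable.

Suppose no hypothesis is ever issued for $\sigma$. The earlier guesses form a fixed finite list. For large $n$, each of them that contains $t_n^+$ contains all of $L$. Then $Q\cap H_\sigma=\emptyset$, so (II) issues a hypothesis, a contradiction. Thus $N$ converges to an index of some $G_{\sigma,Q}=H_\sigma=L$.

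This proves $CLIM_a\subseteq CWMON^d_a$. The converse holds by definition. □

### 3.5. The Size of the Speed-Up

We can now classify all eighteen models.

**THEOREM 3.9.** *Let $X$ be one of the six demands and let $\lambda\in\{E,\varepsilon,C\}$. Consider the corresponding entry of the table.*

| $X$ | exact | class preserving | class comprising |
|---|:-:|:-:|:-:|
| $SMON$, $SMON^d$ | free | free | 1 |
| $MON$, $MON^d$ | 2 | 2 | 2 |
| $WMON$ | 2 | 2 | 1 |
| $WMON^d$ | 2 | 2 | free |

1. *If the entry is "free", then $\lambda X\cap\lambda LIM_a=\lambda X_a$ for all $a\in\mathcal O$.*
2. *If the entry is a number $\kappa$, then $(\lambda LIM_\kappa\cap\lambda X_{a+1})\setminus\lambda X_a\ne\emptyset$ for all $a\in\mathcal O$. The constant is optimal, since $\lambda LIM_{\kappa-1}=\lambda X_{\kappa-1}$.*

PROOF. Assertion 1 follows from Theorems 3.2 and 3.8. The separations in Assertion 2 follow from Theorems 3.1, 3.3, 3.4, 3.5 and 3.7.

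It remains to prove optimality. An IIM without mind changes obeys every demand, which covers $\kappa=1$. Proposition 2.1 covers $MON$ and $MON^d$. Finally, let a class preserving learner with at most one mind change abandon a guess $A$ while the data lie in $A$. The input extends to a text for $A\in\mathcal L$, and no further mind change is available. So the new guess is again $A$. Such a learner therefore obeys both $WMON$ and $WMON^d$. □

The speed-up can also be expressed without ordinals, in the measure of Jain and Kinber [9]. Let $\mu_M(n)$ be the supremum of the numbers of mind changes of $M$ on texts for $L_0,\dots,L_n$.

**THEOREM 3.10.** *There is an indexed family $\mathcal L\in ELIM_2$ with the following properties.*

1. *Some conservative exact learner $N$ of $\mathcal L$ has $\mu_N(n)<\infty$ for all $n$.*
2. *Let $M$ be a weak-monotonic learner, or a class preserving dual weak-monotonic learner, of $\mathcal L$. Then, for every recursive function $h$, we have $\mu_M(n)>h(n)$ for all but finitely many $n$.*

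PROOF. Take the family of Theorem 3.4, with $a$ a notation for $\omega$. The IIM $N_2$ of that proof makes at most $m+2$ mind changes in a block with last stage $m$. This gives Assertion 1.

Let $M=\varphi_k$ be as in Assertion 2. By the proofs of Theorems 3.4 and 3.7, $M$ is trapped. We may assume that $h$ is non-decreasing. For a block number $e$, let $e'$ result from increasing its third component by one. Define
$$F(\sigma)=1+\max\{0,\ h(2e')-v\},$$
where $e$ is the block of the first string of $\sigma$ and $v$ is the number of mind changes of $M$ on $\sigma$. Put $F(\sigma)=1$ if there is no such block. Choose $f$ with $\varphi_f=F$, and let $e_p=\langle k,f,p\rangle$.

In block $e_p$, (T1) gives $L_{2e_p}=Z=B_m$. Suppose $M$ makes at most $h(2e_{p+1})$ mind changes on every text for this language. Then $F$ is an $a$-counter for $M$ on $B_m$ that never takes the value $0$, contrary to Lemma 3.1. Hence
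$$\mu_M(n)>h(2e_{p+1})\ge h(n)\qquad\text{whenever }2e_p\le n<2e_{p+1}.$$
These intervals cover all $n\ge2e_0$. □

Our last theorem shows that the gap in Theorem 3.5(2) requires a fast learner with guesses outside the family. In particular, no single family can serve for all $a$ in Theorem 3.1, 3.3, 3.4 or 3.7. The proof uses the fact that the demands survive a delayed presentation of the data (cf. [14]).

**THEOREM 3.11.** *For each of the six demands $X$, each $\lambda\in\{E,\varepsilon,C\}$ and each $a\in\mathcal O$,*
$$\lambda X\cap LIM_a\subseteq\bigcup_{b\in\mathcal O}\lambda X_b.$$

PROOF. Let $N$ witness $\mathcal L\in\lambda X$. Let $M$ learn $\mathcal L$ with an $a$-counter and with respect to a class preserving space $\mathcal H$. We let $M$ keep its output forever once its counter increases or fails to decrease at a mind change. This does not affect texts for members of $\mathcal L$, and $M$ now makes finitely many mind changes on every infinite sequence.

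Let $t^j$ be a text for $H_j$, computed uniformly in $j$. The new IIM maintains a sequence $\rho$, initially empty, and a pointer $q$.

**IIM $N'$:** "On input $t_n$, do nothing if $M(t_n)=\,?$. Otherwise let $j=M(t_n)$. If $M$ has just issued its first hypothesis or changed its mind, set $q=0$. Let $w$ be the term of $t^j$ at position $q$. If $w\in t_n^+\subseteq H_j$, append $w$ to $\rho$, increase $q$ by one, and output $N(\rho)$. Otherwise keep the previous output."

Consider any infinite sequence $t$. If $\rho$ is extended only finitely often, then $N'$ makes finitely many mind changes. Otherwise let $j$ be the final hypothesis of $M$. The range of $t$ is then contained in $H_j$. The limit of $\rho$ consists of strings from $t$ and includes all terms of $t^j$. So it is a text for $H_j\in\mathcal L$, on which $N$ converges. Again $N'$ makes finitely many mind changes.

If $t$ is a text for $L\in\mathcal L$, then the final guess of $M$ is $L$, and $\rho$ grows into a text for $L$. The outputs of $N'$ are those of $N$ on that text, with repetitions. Since $\rho^+\subseteq t_n^+$ at all times, $N'$ learns $L$ and obeys $X$. Proposition 2.2 now provides a counter. □

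## 4. Conclusions and Open Problems

In each of the eighteen models, a monotonicity demand is either free or may raise the cost of learning from at most two mind changes to beyond any prescribed constructive ordinal bound. No intermediate behavior, such as the loss of a constant factor, occurs (cf. Theorem 3.9).

The hypothesis space decides which alternative holds, and it does so in opposite directions. Strong-monotonicity and its dual can be expensive only when guesses outside the family are admitted. Dual weak-monotonicity is free exactly when they are admitted. Weak-monotonicity can be expensive for all three kinds of hypothesis spaces, and in the class comprising case its cost may exceed all ordinal bounds at once (cf. Theorems 3.5 and 3.11).

Our classification concerns learning models. Lange and Zeugmann [15] also asked for conditions that characterize the individual families admitting a speed-up, and we have not solved that problem. Furthermore, the learner of Theorem 3.8 performs exhaustive searches. We do not know whether a fast learner can always be made dual weak-monotonic without additional mind changes and with only a polynomial increase in the time needed to converge.

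## References

[1] Ambainis, A., Jain, S., and Sharma, A.: *Ordinal mind change complexity of language identification.* Theoretical Computer Science **220** (1999), 323–343.

[2] Angluin, D.: *Inductive inference of formal languages from positive data.* Information and Control **45** (1980), 117–135.

[3] Barzdin, Ya.M., and Freivalds, R.V.: *On the prediction of general recursive functions.* Sov. Math. Dokl. **13** (1972), 1224–1228.

[4] Blum, L., and Blum, M.: *Toward a mathematical theory of inductive inference.* Information and Control **28** (1975), 125–155.

[5] Case, J., and Kötzing, T.: *Strongly non-U-shaped learning results by general techniques.* In Proceedings 23rd Conference on Learning Theory (2010).

[6] Freivalds, R., and Smith, C.H.: *On the role of procrastination in machine learning.* Information and Computation **107** (1993), 237–271.

[7] Fulk, M.: *Prudence and other conditions on formal language learning.* Information and Computation **85** (1990), 1–11.

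[8] Gold, E.M.: *Language identification in the limit.* Information and Control **10** (1967), 447–474.

[9] Jain, S., and Kinber, E.: *Mind change speed-up for learning languages from positive data.* Theoretical Computer Science **489–490** (2013), 37–47.

[10] Jantke, K.P.: *Monotonic and non-monotonic inductive inference.* New Generation Computing **8** (1991), 349–360.

[11] Kapur, S.: *Monotonic language learning.* In Proceedings 3rd Workshop on Algorithmic Learning Theory, Lecture Notes in Artificial Intelligence **743** (1992), 147–158.

[12] Kinber, E.: *Monotonicity versus efficiency for learning languages from texts.* In Proceedings 5th Workshop on Algorithmic Learning Theory, Lecture Notes in Artificial Intelligence **872** (1994), 395–406.

[13] Kinber, E., and Stephan, F.: *Language learning from texts: mind changes, limited memory and monotonicity.* In Proceedings 8th Annual Conference on Computational Learning Theory (1995), 182–189.

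[14] Kötzing, T., and Palenta, R.: *A map of update constraints in inductive inference.* arXiv:1404.7527 (2014).

[15] Lange, S., and Zeugmann, T.: *Trading monotonicity demands versus efficiency.* Bulletin of Informatics and Cybernetics **27** (1995), 53–83.

[16] Lange, S., Zeugmann, T., and Kapur, S.: *Monotonic and dual monotonic language learning.* Theoretical Computer Science **155** (1996), 365–410.

[17] Rogers, H.: *Theory of Recursive Functions and Effective Computability.* McGraw-Hill, New York (1967).

[18] Wiehagen, R.: *A thesis in inductive inference.* In Proceedings 1st International Workshop on Nonmonotonic and Inductive Logic, Lecture Notes in Artificial Intelligence **543** (1991), 184–207.
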